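# The cost of model average feature screening with responses missing at random and an unrestricted propensity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model average quantile screening looks for predictors whose marginal utility is large at one of several quantile levels, and corrects for missing responses with a fitted propensity model. This article finds the cost of that task when the propensity is only assumed to be bounded below. We take $p$ independent uniform covariates, responses missing at random at a rate of at most $\varepsilon$, active utilities of at least $\kappa$, and a mild regularity condition with a sufficiently large constant. Then $O(\log p)$ observations identify the active set, but the worst-case number of statistical queries has order $p^{r^*}$. For all but countably many $\kappa$, an extremal problem gives the integer $r^*$ exactly. At the median, with a small enough propensity bound, $r^*\sim\varepsilon^2/(2\pi^3\kappa)$ as $\kappa\to0$, and for $\varepsilon<1/2$ the threshold for linear cost is $\kappa=\varepsilon^2/48$. Admitting all quantile levels multiplies the asymptotic constant by at most four, and by a factor tending to four as the propensity bound tends to zero.

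**Key words:** Ultrahigh dimensional data, feature screening, missing at random, statistical queries, maximum of a random walk

## 1. Introduction

When the dimension $p$ is exponentially large in the sample size $n$, even a pass over all pairs of predictors may be too expensive. Feature screening is useful because it examines one predictor at a time, so that its cost is linear in $p$.

For complete data, [1] introduced sure independence screening by marginal correlations, and [2] gave a model-free utility based on a quantile of the response. In these results a marginal signal condition makes linear cost possible: each active predictor must have utility above a threshold.

For responses missing at random (MAR), [3] combined model-free screening with inverse probability weights, and [4] applied complete-data methods to observable surrogates for the response. [5] proposed MMACQ, which weights the utility of [2] and combines the sets selected at several quantile levels by a vote. Its weights come from marginal screening of the missing indicator followed by a logistic fit. [6] replaced the parametric model by kernel imputation and kept the marginal first stage. All these methods need some assumption about missingness, or about signals in the observed data, beyond MAR and positivity.

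This paper asks what the signal condition of [5] is worth without such an assumption, and how the answer depends on the quantile levels that are averaged. For independent uniform covariates and a fixed signal level, under the regularity conditions of Section 2.2, the sample size can remain logarithmic in $p$. The cost in statistical queries, however, rises from $p$ to $p^{r^*}$. We characterize $r^*$ exactly, apart from countably many signal levels. For a small missing rate and $m$ quantile levels, its asymptotic constant is governed by the expected maximum of Brownian motion observed at $m$ times. The reflection principle then explains the factor of four between one level and all levels.

The closest earlier work is as follows. [7] showed that MAR gives little help when the propensity is unknown and the regression is arbitrarily rough. Their obstruction is statistical, whereas ours is computational. Statistical queries are due to [8], and the orthogonality argument for parities to [9]. [10] determined the query exponent for recovering a given sparse model from complete data. Here the model and the propensity are unknown, and the task is to find the worst exponent compatible with a marginal condition on data that are partly unobserved. [11] and [12] obtained nearly matching computational bounds for Gaussian mean estimation with data missing not at random, with exponents that grow as the inverse squared accuracy. Our setting is nonparametric and MAR, and the two exponents agree exactly. We are not aware of an earlier computational lower bound for screening under MAR.

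Section 2 gives the screening method and the theorems. Section 3 works out two examples, and Section 4 concludes. The proofs are in the supplementary material in Section 5.

## 2. Screening without a propensity model

Let $Y$ be a response with a continuous distribution function and let $\boldsymbol X=(X_1,\dots,X_p)^T$. Put $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. The data are independent copies of $(\boldsymbol X,Z)$, where $Z=(\delta,\delta Y)$. The propensity is $e(\boldsymbol X)=P(\delta=1\mid\boldsymbol X)$.

### 2.1. Screening method

The active set $\mathcal A$ is the smallest set such that, for every $y$, $F(y\mid\boldsymbol X)$ is almost surely a function of $\boldsymbol X_{\mathcal A}$. With $Q_\tau$ the $\tau$th quantile of $Y$, the utility of [2, 5] is
$$
\|d_{k,\tau}\|=E\{d_{k,\tau}(X_k)^2\},\qquad d_{k,\tau}(t)=E\big([\tau-I\{Y<Q_\tau\}]\,I(X_k<t)\big).
$$
Fix a set of levels $\mathcal T\subseteq(0,1)$ with $m\in\{1,2,\dots,\infty\}$ elements, and put
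$$
u_k=\sup_{\tau\in\mathcal T}\|d_{k,\tau}\|.
$$
A predictor can earn a vote in model average screening when $u_k$ is large.

We measure cost in statistical queries. A query is a function $g(\boldsymbol X,Z)$ with $|g|\le1$, and its answer is any number within the tolerance $\eta$ of $Eg$. Queries may depend on earlier answers and on private randomness, and all other computation is free. A sample mean corresponds to $\eta$ of order $n^{-1/2}$.

The following method is for independent uniform covariates. It uses a signal level $\kappa$ and integers $r,N,M$. Let $\psi_\nu(x)=\sqrt2\cos(\nu\pi x)$ and
$$
\theta_{T,\boldsymbol\nu,h}=E\Big\{\delta Y^h\prod_{k\in T}\psi_{\nu_k}(X_k)\Big\},\qquad 1\le|T|\le r,\quad \boldsymbol\nu\in\{1,\dots,N\}^T,\quad 0\le h\le N. \tag{1}
$$

**Step 1.** Estimate every coefficient in (1) to within $1/(4N)$. Let $V$ be the union of the sets $T$ having an estimate of absolute value at least $3/(4N)$.

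**Step 2.** Call $g$ a candidate if it takes values in $\{0,1/M,\dots,1\}$ and is a function of $(\lceil MX_k\rceil)_{k\in V\cup U}$ for some $U$ with $|U|\le r$. For $j=1,\dots,M$, estimate the complete-case risk
$$
L_j(g)=E\big[\delta\{I(Y\le j/M)-g(\boldsymbol X)\}^2\big]
$$
of every candidate to within $1/M$. Let $\hat g_j$ minimize the estimate.

**Step 3.** Using the known law of $\boldsymbol X$, compute
$$
\hat u_k=\max_j\int_0^1\operatorname{Cov}\{\hat g_j(\boldsymbol X),I(X_k<t)\}^2\,dt ,
$$
and return $\hat{\mathcal A}=\{k:\hat u_k>\kappa/4\}$.

With a sample, Steps 1 and 2 use averages over its two halves. The propensity is never estimated.

### 2.2. Sure screening properties

Fix $\kappa>0$, $\varepsilon,\ell\in(0,1)$ and $K\ge1$. We use the following conditions.

- C1. $u_k\ge\kappa$ for every $k\in\mathcal A$.
- C2. $X_1,\dots,X_p$ are independent and uniform on $[0,1]$, and $Y\in[0,1]$ has a density bounded by $K$.
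- C3. $P(\delta=1\mid\boldsymbol X,Y)=e(\boldsymbol X)\ge\ell$ and $P(\delta=0)\le\varepsilon$.
- C4. For every $y$ and every integer $M\ge1$, some function $g$ of $(\lceil MX_k\rceil)_{k\in\mathcal A}$ satisfies $E|F(y\mid\boldsymbol X)-g|\le K/M$.

**Remark:** Condition (C1) asks each active predictor to be strong at one level at least, as the signal condition of [5] implies. Utilities are invariant under increasing transformations, so (C2) covers known continuous marginals. In (C3) the propensity may be rough and may involve all $p$ covariates. Condition (C4) holds if $F(y\mid\cdot)$ is $K$-Lipschitz in the maximum norm. Sparsity need not be assumed, since Lemma 5.2 gives $|\mathcal A|\le1/(\pi^2\kappa)$ for any number of levels.

Let $\mathcal H_r$ be the set of laws of $(X_1,\dots,X_r,Y,\delta)$ such that

- the covariates are independent and uniform, and $Y$ has a continuous distribution function;
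- $P(\delta=0)\le\varepsilon$ and $P(\delta=1\mid X_1,\dots,X_r,Y)\ge\ell$;
- $Z$ is independent of each subvector of $r-1$ covariates.

These laws need not be MAR. They form a sensitivity model of the kind used in [13]. Define
$$
\rho_r=\sup_{\mathcal H_r}\ \min_{1\le k\le r}u_k .
$$
Thus $\rho_r$ is the strongest signal that $r$ predictors can all carry while no proper subset of them is associated with $Z$. It depends only on $r,\varepsilon,\ell$ and $\mathcal T$.

**Theorem 2.1.** *(Sure screening property) Let $r\ge1$ and $\rho_{r+1}<\kappa$. There are $N,M,C$ and $\eta>0$, depending only on $(r,\kappa,\varepsilon,\ell,K,\mathcal T)$, such that under (C1)–(C4) the method returns $\hat{\mathcal A}=\mathcal A$ after at most $Cp^r$ queries of tolerance $\eta$. With $n$ observations it takes $O(np^r)$ operations, and*
$$
P(\hat{\mathcal A}=\mathcal A)\ge1-Cp^r\exp(-n/C).
$$

**Theorem 2.2.** *(Minimum number of queries) Let $1\le r\le p$ and $\rho_r>\kappa$. Let $N>2/(\sqrt{\rho_r}-\sqrt\kappa)$ be an integer and let $K\ge7rN$. Suppose that a procedure makes at most $q$ queries of tolerance $\eta$ and returns at most $p/2$ predictors. If its output contains $\mathcal A$ with probability at least $2/3$ for every law satisfying (C1)–(C4) and all valid answers, then*
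$$
q\ge\frac{\eta^2}{6N}\binom pr .
$$
*This remains true if the propensity is known to depend only on the active predictors.*

To evaluate $\rho_r$, let $B$ be standard Brownian motion and put
$$
w_m=\sup_{t_1,\dots,t_m\in[0,1]}E\max\{0,B(t_1),\dots,B(t_m)\},\qquad w_\infty=E\max_{0\le t\le1}B(t).
$$
Then $w_1=1/\sqrt{2\pi}$, and $w_m$ increases to $w_\infty$. The reflection principle gives $w_\infty=2w_1$.

**Theorem 2.3.** *(Strength of hidden signals)*

*(i) For $r\ge1$, $\rho_{r+1}\le\min\{\rho_r,\ \varepsilon^2/(\pi^2r)\}$. Also $\rho_2\le\varepsilon^2/48$, with equality if $1/2\in\mathcal T$ and $\ell\le(1-2\varepsilon)/(1+2\varepsilon)$.*

*(ii) $\limsup_{r\to\infty}r\rho_r\le\varepsilon^2w_m^2/\pi^2$.*

*(iii) $\liminf_{r\to\infty}r\rho_r\ge\varepsilon^2w_j^2/\pi^2$ in each of the following cases:*

- *(a) $j=1$, $1/2\in\mathcal T$ and $\ell\le(1-\varepsilon)/(1+\varepsilon)$;*
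- *(b) $j=m<\infty$, and each of the $m+1$ intervals into which $\mathcal T$ divides $[0,1]$ has length at least $\varepsilon/(1-\ell)$;*
- *(c) $\mathcal T=(0,1)$, and $j$ is any positive integer with $\ell\le(1-\varepsilon)/(1+j\varepsilon)$.*

Suppose that $\kappa<\rho_1$ and that $\kappa$ is none of the numbers $\rho_r$. For sufficiently large $K$ and a sufficiently small fixed tolerance, Theorems 2.1 and 2.2 show that the cost of sure screening has exact order $p^{r^*}$, where
$$
r^*=\max\{r:\rho_r>\kappa\}.
$$
Under the conditions for equality in (i), the cost is linear if $\kappa>\varepsilon^2/48$ and at least quadratic if $\kappa<\varepsilon^2/48$. As $\kappa\to0$,
$$
r^*\sim\frac{\varepsilon^2}{2\pi^3\kappa}\quad\text{for }\mathcal T=\{1/2\}\text{ in case (a)},\qquad
r^*\sim\frac{\varepsilon^2w_m^2}{\pi^2\kappa}\quad\text{in case (b)}.
$$
For $\mathcal T=(0,1)$, the upper and lower limits of $\kappa r^*$ both tend to $2\varepsilon^2/\pi^3$ as $\ell\to0$. This is four times the constant for the median. Kac's identity [14], $E\max_{0\le j\le m}S_j=\sum_{j=1}^m ES_j^+/j$ for a random walk $S_j$, gives $w_m\ge\sum_{j=1}^m(2\pi jm)^{-1/2}$. So in case (b), ten levels already multiply the constant by more than $2.5$.

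Theorem 2.2 is nonasymptotic and also covers the usual regime $\kappa\asymp n^{-\alpha}$, $\log p=n^\xi$, with $\alpha,\xi>0$. In case (a), take the largest $r$ with $\rho_r\ge4\kappa$, and take $N=\lceil3/\sqrt\kappa\rceil$. If $K$ may be of order $n^{3\alpha/2}$, then $p^{cn^\alpha}$ queries of tolerance $n^{-1/2}$ are needed, for some $c>0$.

## 3. Examples

**Example 3.1** (Two hidden predictors)**.** Let $\varepsilon<1/2$, let $W$ be the fractional part of $2X_1+2X_2$, and put $\sigma=I(X_1<1/2)-I(X_2\ge1/2)$. Call $\boldsymbol X$ low if $W<1/2+\varepsilon\sigma$, and high otherwise. Given $\boldsymbol X$, let $Y$ be uniform on $[0,1/2)$ in the low case and on $[1/2,1]$ in the high case. Responses are MAR, with $e=(1-2\varepsilon)/(1+2\varepsilon)$ if $\sigma=1$ and $\boldsymbol X$ is low, or if $\sigma=-1$ and $\boldsymbol X$ is high. Elsewhere $e=1$.

Given the quadrant of $(X_1,X_2)$ and either one of its coordinates, $W$ is uniform. The conditional probabilities of the three outcomes are therefore:

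| Quadrant | Missing | Observed, low | Observed, high |
|---|---|---|---|
| $\sigma=\pm1$ | $2\varepsilon$ | $1/2-\varepsilon$ | $1/2-\varepsilon$ |
| $\sigma=0$ | $0$ | $1/2$ | $1/2$ |

Given $X_1$ alone, or $X_2$ alone, the two rows are equally likely. Hence $Z$ is independent of each of them, and the missing rate is $\varepsilon$. However, $|d_{k,1/2}(t)|=\varepsilon\min(t,1-t)/2$ for $k=1,2$, so both utilities equal $\varepsilon^2/48$.

Consider a procedure with the two-stage structure of MMACQ. It keeps the top $d$ columns by a marginal statistic for $\delta$. At each of $m$ levels it then keeps the top $d$ columns by a statistic of that column, $Z$ and the first list. Column labels are not used, and ties are broken at random.

If column 2 is deleted, the remaining columns are exchangeable given the values of $Z$. Column 1 then enters each list with probability $d/(p-1)$. Restoring column 2 cannot promote column 1 in the first stage, and it changes no second-stage statistic unless column 2 enters the first list. By symmetry, that event has probability at most $d/(p-1)$. So for every $n$, the predictor $X_1$ receives a vote with probability at most $(m+1)d/(p-1)$. For the values $p=5000$, $d=37$, $m=10$ used in [5], this is below $0.09$. The example lies outside the propensity assumptions of [5] and shows that they cannot simply be dropped.

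**Example 3.2** (Noisy parity)**.** A weaker, conditional bound applies to all algorithms. Let $\boldsymbol z$ be uniform on $\{\pm1\}^p$, and let $\omega\in\{\pm1\}$ satisfy $E(\omega\mid\boldsymbol z)=\frac12\prod_{k\in S}z_k$, where $S$ is unknown and $|S|=r\ge2$. Draw $\boldsymbol c$ uniformly from $\{\pm1\}^p$ and toss a fair coin.

- On heads, put $\boldsymbol z'=\boldsymbol z$. Declare the response missing if $\omega=-1$, and otherwise draw a fair sign $\sigma$.
- On tails, put $\sigma=\omega$. Obtain $\boldsymbol z'$ by flipping each $z_k$ with $c_k=-1$, independently with probability $1/(2r)$.

Let $X_k$ be uniform on the quarter of $[0,1]$ labelled $(c_k,z_k')$, where $c_k$ selects the half. Let $Y$ be uniform on the upper or lower half according as $\sigma=1$ or $-1$. Put $\chi=\prod_{k\in S}z_k'$ and $G=(1-1/r)^{\#\{k\in S:\,c_k=-1\}}$. Then
$$
P(\delta=1\mid\boldsymbol X)=(6+\chi)/8,\qquad E(\delta\sigma\mid\boldsymbol X)=\chi G/4 .
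$$
These are the observed data of a MAR law with $\mathcal A=S$ and $E(\sigma\mid\boldsymbol X)=2\chi G/(6+\chi)$.

Under that law $E(\sigma\mid\boldsymbol c)=-2G/35$, and $E(Gc_k)\ge1/(4r)$ for $k\in S$. The median cuts off at least $35/37$ of the lower half. Hence $P(Y<Q_{1/2}\mid X_k)=1/2+\gamma c_k$ with $\gamma\ge1/(148r)$, and $\|d_{k,1/2}\|=\gamma^2/12$. Conditions (C1)–(C4) hold at the median with $\kappa=(600r)^{-2}$, $\varepsilon=1/4$, $\ell=5/8$ and $K=3r$.

After screening to $d$ predictors, $S$ can be found by testing $\binom dr$ subsets. Thus, if learning noisy $r$-sparse parities requires time $p^{\Omega(r)}$, screening to size $p^{o(1)}$ in this class requires time $p^{\Omega(\kappa^{-1/2})}$.

## 4. Conclusion

Under (C1)–(C4) with fixed parameters, a propensity model is not needed for a logarithmic sample size. Its role is to keep the cost linear. Without one, and for large $K$, the query exponent is the largest number of active predictors that missingness can hide jointly. The number of quantile levels affects this exponent through the maximum of a random walk.

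The results have limits. The upper bound uses independent covariates, and its constants are not meant to be practical. The exact lower bound concerns statistical queries. Fast matrix multiplication improves on the query exponent for noisy parities [15], so we do not claim that $r^*$ is the exponent of running time. For all quantile levels and fixed $\ell$, we bound $r\rho_r$ from both sides but do not find its limit.

## 5. Supplementary material: Technical Proofs

Throughout, the covariates are independent and uniform. Let $\Phi$ be the set of absolutely continuous functions on $[0,1]$ with $\int\phi=0$ and $\int\phi'^2\le1$. Every $\phi\in\Phi$ has $|\phi|\le1$, and Wirtinger's inequality gives $\int\phi^2\le\pi^{-2}$.

**Lemma 5.1.** $\|d_{k,\tau}\|^{1/2}=\max_{\phi\in\Phi}E\{\phi(X_k)I(Y\ge Q_\tau)\}$.

*Proof.* We have $d_{k,\tau}(t)=\operatorname{Cov}\{I(Y\ge Q_\tau),I(X_k<t)\}$ and $\phi(x)=\phi(1)-\int_0^1\phi'(t)I(x<t)\,dt$. The expectation therefore equals $-\int\phi' d_{k,\tau}$. Maximize over the unit ball of $L^2$. □

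**Lemma 5.2.** *If $(X_1,\dots,X_s)$ is independent of $Z$ and $P(\delta=0)\le\varepsilon\le1$, then*
$$
\sum_{k=1}^su_k\le\frac{\varepsilon^2}{\pi^2},\qquad
\sum_{k=1}^s\sqrt{u_k}\le\varepsilon\Big[\frac{w_m\sqrt s}{\pi}+s^{1/3}\{1+\log(s+1)\}\Big].
$$
*In particular, taking $\delta\equiv0$ gives $\sum_ku_k\le\pi^{-2}$ for any continuous response.*

*Proof.* Choose $\tau_k\in\mathcal T$, and relabel so that $\tau_1\le\dots\le\tau_s$. Put $v_k=\|d_{k,\tau_k}\|^{1/2}$ and let $\phi_k$ attain the maximum in Lemma 5.1. For $a_k\ge0$ put $\xi_k=a_k\phi_k(X_k)$ and $S_j=\sum_{k\le j}\xi_k$. The events $\{Y\ge Q_{\tau_k}\}$ are nested, so
$$
\sum_k\xi_kI(Y\ge Q_{\tau_k})=S_J,\qquad J=\#\{k:Q_{\tau_k}\le Y\}.
$$
Here $J$ lies in a nonrandom set $\mathcal J$ consisting of $0$ and at most $\min(m,s)$ other integers. Each $\delta I(Y\ge Q_{\tau_k})$ is a function of $Z$, so $E(\delta S_J)=0$. The maximum of $S_j$ over $\mathcal J$ is nonnegative and independent of $\delta$. Thus
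$$
\sum_ka_kv_k=E\{(1-\delta)S_J\}\le\varepsilon\,E\max_{j\in\mathcal J}S_j. \tag{2}
$$

First take $a_k=v_k$. The variables $D_j=\max_{0\le i\le j}S_i-S_j$ satisfy $D_j=(D_{j-1}-\xi_j)^+$, so $ED_j^2\le ED_{j-1}^2+E\xi_j^2$. Hence
$$
E\max_jS_j=ED_s\le\pi^{-1}\Big(\sum_kv_k^2\Big)^{1/2},
$$
which is the inequality of [16] in this setting. Together with (2), it gives $\sum_kv_k^2\le\varepsilon^2/\pi^2$.

Next take $a_k=1$ and use Lindeberg's replacement method, as in [17]. The function
$$
f(\boldsymbol\xi)=\beta^{-1}\log\sum_{j\in\mathcal J}\exp(\beta S_j)
$$
exceeds $\max_{\mathcal J}S_j$ by an amount between $0$ and $\beta^{-1}\log(s+1)$. Its derivative in $\xi_k$ is a number $P_k\in[0,1]$, and its third derivative in $\xi_k$ is $\beta^2P_k(1-P_k)(1-2P_k)$. Replace the $\xi_k$ one at a time by centered normal variables with the same variances. All third absolute moments are at most one, so by Taylor's formula $Ef$ changes by at most $s\beta^2$.

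The normal partial sums indexed by $\mathcal J\setminus\{0\}$ are values of $B$ at no more than $m$ times in $[0,s/\pi^2]$. By scaling,
$$
E\max_{j\in\mathcal J}S_j\le w_m\sqrt s/\pi+s\beta^2+\beta^{-1}\log(s+1).
$$
Take $\beta=s^{-1/3}$ and apply (2). Suprema over the $\tau_k$ give both assertions. □

**Lemma 5.3.** *If $\rho_{r+1}<\kappa$, there is an integer $N$ with the following property. Suppose that a law of $(X_1,\dots,X_{r+1},Y,\delta)$ satisfies (C2), $P(\delta=0)\le\varepsilon$ and $P(\delta=1\mid X_1,\dots,X_{r+1},Y)\ge\ell$. If all its coefficients (1) have absolute value at most $1/N$, then $\min_ku_k<\kappa$.*

*Proof.* Otherwise, for every $N$ there is such a law $H_N$ with $\min_ku_k\ge\kappa$. The sample space is compact, so a subsequence converges weakly to a law $H$. Condition (C2) and the bound on $P(\delta=0)$ pass to the limit. So does positivity, which says that $E\{(\delta-\ell)f\}\ge0$ for all continuous $f\ge0$ of the covariates and $Y$.

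Under $H$, every $\theta_{T,\boldsymbol\nu,h}$ with $1\le|T|\le r$ vanishes, for all $\boldsymbol\nu$ and $h$. The cosine system is complete, so $E(\delta Y^h\mid\boldsymbol X_T)$ is constant for every $h\ge0$ whenever $|T|=r$. Moments determine finite measures on $[0,1]$. Hence $Z$ is independent of $\boldsymbol X_T$, and $H\in\mathcal H_{r+1}$.

Let $G_N$ and $G$ be the joint distribution functions of $(X_k,Y)$ under $H_N$ and $H$. They are uniformly Lipschitz, so $\Delta_N=\|G_N-G\|_\infty\to0$ along the subsequence. Write $Q_\tau^N$ and $Q_\tau$ for the corresponding quantiles. Then
$$
|G_N(t,Q^N_\tau)-G(t,Q_\tau)|\le\Delta_N+|G(1,Q_\tau^N)-\tau|\le2\Delta_N .
$$
Since $d_{k,\tau}(t)=\tau t-G(t,Q_\tau)$, the utilities converge uniformly in $\tau$. Thus $\min_ku_k\ge\kappa>\rho_{r+1}$ under $H$, a contradiction. □

The next lemma turns a law in $\mathcal H_r$ into a MAR law. It stores the dependence of missingness on $Y$ in a sum modulo one, a continuous version of parity.

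**Lemma 5.4.** *Let $H\in\mathcal H_r$, $N\ge1$ and $K\ge7rN$. For every $S\subseteq\{1,\dots,p\}$ of size $r$ there is a law $P_S$ satisfying (C2)–(C4) with the following properties.*

1. *The conditional law of $(Y,\delta)$ given $\boldsymbol X$ depends only on $\boldsymbol X_S$.*
2. *For $k\in S$, $\sqrt{u_k}$ is within $2/N$ of the corresponding value under $H$.*
3. *Let $P_0$ be the product of the laws of $\boldsymbol X$ and $Z$, which does not depend on $S$. The likelihood ratios $L_S$ of the observed data with respect to $P_0$ satisfy $E_0(L_S-1)^2\le N$, and $E_0\{(L_S-1)(L_{S'}-1)\}=0$ for $S\ne S'$.*

*Proof.* Replacing $Y$ by $F(Y)$, we may assume that $Y$ is uniform under $H$. Identify the covariates of $H$ with those in $S$, in increasing order. Put $\boldsymbol\Gamma=(\lceil NX_k\rceil)_{k\in S}$, and let $W$ be the fractional part of $N\sum_{k\in S}X_k$. For each $k\in S$, the variable $W$ is uniform conditionally on $(\boldsymbol\Gamma,\boldsymbol X_{-k})$.

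Let $J$ be the $W$th quantile of the conditional law of $\lceil NY\rceil$ given $\boldsymbol\Gamma$ under $H$. Thus $J$ is a function of $\boldsymbol X_S$. Under $P_S$, given $\boldsymbol X$, draw $Y$ uniformly from $((J-1)/N,J/N]$. Independently, draw $\delta=1$ with probability $e_0(\boldsymbol\Gamma,J)$, where
$$
e_0(\boldsymbol\gamma,j)=H(\delta=1\mid\boldsymbol\Gamma=\boldsymbol\gamma,\ \lceil NY\rceil=j)\ge\ell .
$$
The triple $(\boldsymbol\Gamma,\lceil NY\rceil,\delta)$ has the same law under $P_S$ as under $H$. Hence $Y$ is uniform, and (C2), (C3) and property 1 hold.

The two joint distribution functions of $(X_k,Y)$ agree on the grid of mesh $1/N$ and are 1-Lipschitz in each argument. They differ by at most $2/N$, which proves property 2.

For (C4), fix $y$ and $M$. Given $\boldsymbol\Gamma$, the quantity $F(y\mid\boldsymbol X)$ is a step function of $W$ with at most three jumps on the circle $\mathbb R/\mathbb Z$. Draw $\boldsymbol X'$ uniformly from the cube of the $1/M$ grid that contains $\boldsymbol X$. Then $\boldsymbol\Gamma'\ne\boldsymbol\Gamma$ with probability at most $rN/M$, and $W'$ is within $rN/M$ of $W$ on the circle. The probability that $W$ is this close to a jump is at most $6rN/M$. So $g=E\{F(y\mid\boldsymbol X')\mid\boldsymbol X\}$ has error at most $7rN/M$.

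For property 3, put $\bar Z=\delta J\in\{0,\dots,N\}$. Given $\bar Z$, the variable $Z$ is independent of $\boldsymbol X$. Therefore $L_S=P_S(\bar Z=z\mid\boldsymbol X)/P_0(\bar Z=z)$ at $z=\bar Z$, and
$$
E_0L_S^2=\sum_z\frac{E\{P_S(\bar Z=z\mid\boldsymbol X)^2\}}{P_0(\bar Z=z)}\le N+1,
$$
where the sum is over values of positive probability.

Fix $k\in S$. Given $(\boldsymbol\Gamma,\boldsymbol X_{-k})$, the law of $\bar Z$ is that of $\delta\lceil NY\rceil$ given $\boldsymbol\Gamma$ under $H$. Averaging over $\Gamma_k$ gives its law given $\boldsymbol\Gamma_{-k}$ under $H$. This law is constant, because $H\in\mathcal H_r$. Hence $\int_0^1(L_S-1)\,dx_k=0$. If $S\ne S'$, choose $k\in S\setminus S'$ and integrate over $x_k$ first to obtain orthogonality. □

**Proof of Theorem 2.1.** Take $N$ from Lemma 5.3, and choose $M$ so that
$$
\zeta=\{(K+3)/(\ell M)\}^{1/2}+K/M<\sqrt\kappa/2 .
$$
All the required estimates can be obtained from queries of tolerance $\eta=\min\{2^{-r/2}/(4N),\,1/M\}$.

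A coefficient retained in Step 1 has absolute value at least $1/(2N)$. By Bessel's inequality there are at most $4N^2$ such coefficients for each $h$. Therefore
$$
|V|\le4rN^2(N+1). \tag{3}
$$
Steps 1 and 2 thus make $O(p^r)$ queries.

Suppose that $\mathcal A\setminus V$ contains $r+1$ predictors. All coefficients (1) involving only these predictors are at most $1/N$ in absolute value. Conditioning in (C3) shows that their joint law with $(Y,\delta)$ satisfies the positivity assumption of Lemma 5.3. One of them then has $u_k<\kappa$, contrary to (C1). Hence $|\mathcal A\setminus V|\le r$.

Write $F_j=F(j/M\mid\boldsymbol X)$. By MAR,
$$
L_j(g)=L_j(F_j)+E\{e(\boldsymbol X)(F_j-g)^2\}.
$$
Take $U=\mathcal A\setminus V$, and truncate and round the function in (C4). This gives a candidate with $E(F_j-g)^2\le E|F_j-g|\le(K+1)/M$. Allowing for two estimation errors, we obtain
$$
E(F_j-\hat g_j)^2\le(K+3)/(\ell M).
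$$

If $k\notin\mathcal A$, then $X_k$ is independent of each $F_j$, so $\sqrt{\hat u_k}\le\zeta<\sqrt\kappa/2$. If $k\in\mathcal A$ and $\tau\in\mathcal T$, take $j=\lceil MQ_\tau\rceil$. The density bound gives $E|I(Y\le j/M)-I(Y<Q_\tau)|\le K/M$. Therefore
$$
\big|\operatorname{Cov}\{\hat g_j(\boldsymbol X),I(X_k<t)\}+d_{k,\tau}(t)\big|\le\zeta\quad\text{for all }t .
$$
It follows that $\sqrt{\hat u_k}\ge\sqrt{u_k}-\zeta>\sqrt\kappa/2$. Thus $\hat{\mathcal A}=\mathcal A$.

With a sample, stop if (3) fails. Given the first half, the queries in Step 2 are fixed. By Hoeffding's inequality, each of the $O(p^r)$ averages has error above $\eta$ with probability at most $2\exp(-\lfloor n/2\rfloor\eta^2/2)$. A union bound gives the stated probability. Each average costs $O(n)$ operations, and Step 3 involves a bounded number of coordinates. □

**Proof of Theorem 2.2.** Choose $H\in\mathcal H_r$ with $\min_k\sqrt{u_k}\ge\sqrt\kappa+2/N$. By Lemma 5.4, each $P_S$ satisfies (C1)–(C4) with $\mathcal A=S$, and its propensity depends only on $\boldsymbol X_S$. For any query $g$, property 3 and Bessel's inequality give
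$$
\sum_S(E_Sg-E_0g)^2\le N .
$$
So $E_0g$ is a valid answer for all but at most $N/\eta^2$ sets $S$.

Answer $E_0g$ whenever it is valid, and $E_Sg$ otherwise. Fix the private randomness, and consider the run in which every answer is $E_0g$. Its output $\hat{\mathcal A}_0$ does not depend on $S$. The actual run coincides with it for all but at most $qN/\eta^2$ sets $S$. If $|\hat{\mathcal A}_0|>p/2$, such coincidence is impossible. Otherwise $\hat{\mathcal A}_0$ contains at most a fraction $2^{-r}$ of the sets $S$. Averaging over a uniform $S$ and the private randomness gives
$$
\frac23\le\frac{qN}{\eta^2\binom pr}+\frac12 ,
$$
which is the assertion. □

**Proof of Theorem 2.3.** Deleting one covariate from a law in $\mathcal H_{r+1}$ gives a law in $\mathcal H_r$ whose covariate vector is independent of $Z$. This proves monotonicity. Applying Lemma 5.2 to that law proves $\rho_{r+1}\le\varepsilon^2/(\pi^2r)$ and part (ii).

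For a law in $\mathcal H_2$ with $P(\delta=0)>0$, the covariate $X_1$ is independent of $Z$. Hence $d_{1,\tau}=P(\delta=0)D$, where
$$
D(t)=E\big[I(Y\ge Q_\tau)\{I(X_1<t)-t\}\mid\delta=0\big].
$$
Put $\lambda=P(Y\ge Q_\tau\mid\delta=0)$. Since $X_1$ is uniform given $\delta=0$, we have $D(0)=D(1)=0$ and $-\lambda\le D'\le1-\lambda$. On a component of $\{D\ne0\}$ of length $L$, the function $|D|$ lies under a triangle of base $L$ and height $\lambda(1-\lambda)L\le L/4$. That component contributes at most $L^3/48$ to $\int D^2$. The lengths sum to at most one, so $u_1\le\varepsilon^2/48$. If $P(\delta=0)=0$, then $u_1=0$. Example 3.1 gives the case of equality and completes (i).

For (iii), let $\xi_1,\dots,\xi_j$ be independent standard normal variables and put
$$
\Psi(\boldsymbol a)=E\max_{0\le i\le j}\sum_{h\le i}a_h\xi_h .
$$
Let $\boldsymbol a\ge0$ maximize $\Psi$ on the unit sphere, so that $\Psi(\boldsymbol a)=w_j$. We may assume that all $a_i>0$. Otherwise delete the zero coordinates and use fewer levels, which leaves $w_j$ unchanged and preserves the inequalities in (b) and (c).

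Let $J$ be the maximizing index, which is almost surely unique, and put $g_i=E\{\xi_iI(J\ge i)\}$. Then $\langle\boldsymbol x,\boldsymbol g\rangle\le\Psi(\boldsymbol x)\le w_j\|\boldsymbol x\|_2$ for all $\boldsymbol x$, with equality at $\boldsymbol x=\boldsymbol a$. Thus $\|\boldsymbol g\|_2\le w_j$ and $\langle\boldsymbol a,\boldsymbol g\rangle=w_j$, which forces
$$
g_i=w_ja_i. \tag{4}
$$

Split $r$ covariates into blocks $\mathcal B_1,\dots,\mathcal B_j$ with $|\mathcal B_i|/r\to a_i^2$. Take $\phi(x)=\sqrt2\cos(\pi x)/\pi\in\Phi$, which has variance $\pi^{-2}$. Let $J_r\in\{0,\dots,j\}$ maximize $\sum_{h\le i}\sum_{k\in\mathcal B_h}\phi(X_k)$ over $i$. The central limit theorem, uniform integrability and (4) give
$$
E\Big\{\frac{\pi}{\sqrt r}\sum_{k\in\mathcal B_i}\phi(X_k)I(J_r\ge i)\Big\}\to a_ig_i=w_ja_i^2 .
$$
By exchangeability within blocks, every $k\in\mathcal B_i$ satisfies
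$$
E\{\phi(X_k)I(J_r\ge i)\}=\frac{w_j+o(1)}{\pi\sqrt r}. \tag{5}
$$

Put $q_i=P(J_r=i)$, and choose positive numbers $b_0,\dots,b_j$ with sum $1-\varepsilon$. Divide $[0,1]$ into consecutive intervals $I_0,\dots,I_j$ of lengths $b_i+\varepsilon q_i$, and let $\tau_i$ be the left endpoint of $I_i$. Let $\delta$ be independent of the covariates, with $P(\delta=0)=\varepsilon$.

- If $\delta=0$, draw $Y$ uniformly from $I_{J_r}$.
- If $\delta=1$, choose $i$ with probability $b_i/(1-\varepsilon)$, independently of the covariates, and draw $Y$ uniformly from $I_i$.

Then $Y$ is uniform and $Z$ is independent of the whole covariate vector. Also
$$
P(\delta=1\mid X_1,\dots,X_r,Y)\ge\min_i\frac{b_i}{b_i+\varepsilon}. \tag{6}
$$
For $k\in\mathcal B_i$, Lemma 5.1 and (5) yield
$$
\|d_{k,\tau_i}\|^{1/2}\ge\varepsilon\,E\{\phi(X_k)I(J_r\ge i)\}=\frac{\varepsilon\{w_j+o(1)\}}{\pi\sqrt r}.
$$
It remains to choose the $b_i$ so that $\tau_1,\dots,\tau_j\in\mathcal T$ and the right side of (6) is at least $\ell$.

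In case (a), symmetry gives $q_0=q_1=1/2$. Taking $b_0=b_1=(1-\varepsilon)/2$ gives $\tau_1=1/2$ and the bound $(1-\varepsilon)/(1+\varepsilon)$.

In case (b), let $\lambda_0,\dots,\lambda_j$ be the lengths of the prescribed intervals and take $b_i=\lambda_i-\varepsilon q_i$. Then $b_i\ge\lambda_i-\varepsilon>0$, so $b_i/(b_i+\varepsilon)\ge1-\varepsilon/\lambda_i\ge\ell$.

In case (c), every level is allowed. Taking $b_i=(1-\varepsilon)/(j+1)$ gives the bound $(1-\varepsilon)/(1+j\varepsilon)$.

In each case the law belongs to $\mathcal H_r$, and (iii) follows. □
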